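# Implicit functions for superposition operators: the limits of Clarke's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether invertibility of all elements of Ulbrich's generalized derivative at a solution yields an implicit function. Consider $y=\psi(G(x,y))$ in $L^2$, where $\psi$ is scalar, semismooth and 1-Lipschitz, and $G$ is $C^1$ with a smoothing derivative. Let $\sigma$ be the infimum over $k$ of the $L^2\to L^{2k}$ norm of $G_y$ at the solution, divided by the $L^{2k}$ norm of a standard Gaussian. Invertibility yields a Lipschitz, semismooth implicit function if $\sigma=0$, and a calm one if $\sigma<1$. Examples show that neither condition on $\sigma$ can be relaxed. For more general smoothing superposition equations in Banach spaces, one invertible differential together with injectivity on a slightly enlarged derivative suffices. This rests on a dimension-free bound for inverses, whose growth rate we show to be sharp.

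**Key words.** Semismoothness, implicit function theorems, superposition operators, complementarity problems, hyperbounded operators

**AMS subject classifications.** 47H30, 47J07, 49J52, 90C33

## 1 Introduction

This paper concerns the existence of implicit functions for nonsmooth equations in Lebesgue spaces.

In finite dimensions, a Lipschitz equation can be solved locally if all elements of its generalized Jacobian are invertible. This is Clarke's theorem [Cla76]. Kruse [Kru16, Corollary 2] proved a version with infinite-dimensional parameters and a finite-dimensional unknown. Apart from continuity requirements, it needs only that the generalized Jacobian be mildly upper semicontinuous and that each of its elements at the reference point be invertible. He also established mild upper semicontinuity for Ulbrich's generalized derivative [Ulb11] of superposition operators whose inner derivative is smoothing, that is, maps into $L^p$ while the equation is posed in $L^q$ with $q<p$ [Kru16, Lemma 4]. His conclusion proposes an existence result of the same kind for this derivative. We determine how far such a result can go.

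The available Banach space theorems assume more than invertibility of each element. Páles [Pál97] requires a uniform bound on the inverses and a small measure of non-compactness; see also [CD16]. Jaramillo, Lajara and Madiedo [JLM17] use a regularity index and a chain rule condition. Our question is what remains when no uniform bound is assumed. There are two groups of results.

First, a uniform bound follows from injectivity, provided there is a margin. If one differential is invertible, and all differentials remain injective when the pointwise Clarke gradients are enlarged by some $\varepsilon>0$, then a Lipschitz, semismooth implicit function exists (Theorem 2). Smoothing is needed here, but no compactness or Fredholm property. In a normalized setting with smoothing norm $K$ and $1/r=1/q-1/p$, the worst-case norm of the inverses has exact order $\varepsilon^{-\lfloor K^r\rfloor}$ whenever $K^r$ is not an integer (Corollary 1).

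Second, without a margin the direct analogue of [Kru16, Corollary 2] is false. It already fails for $y=|x+Ty|$ in $L^2$, with $x\in L^\infty$ and an operator $T$ that maps $L^2$ into every $L^p$, $p<\infty$. For the class of equations and the number $\sigma$ described in the abstract, invertibility of all differentials gives the following.

| Smoothing | What is guaranteed | What can fail |
|---|---|---|
| $\sigma=0$ | a locally unique Lipschitz implicit function, semismooth at $\bar x$ | |
| $0<\sigma<1$ | an implicit function that is calm at $\bar x$ | continuity near $\bar x$, for arbitrarily small $\sigma$ |
| $\sigma\ge1$ | | existence, already for $\sigma=1$ |

Operators from $L^q$ to $L^p$ with $p>q$ are called hyperbounded. Under positivity or contractivity assumptions they are known to share spectral features with compact operators, see Gross [Gro72], Miclo [Mic15] and Glück [Glü20]. Theorem 1 is in this spirit, but has no such assumptions and a different proof. The role of Gaussian growth in compactness questions is familiar from Rodin and Semyonov [RS75], and Lemma 2 is a moment form of the subsequence central limit theorem, cf. [Cha74]. Using a shift to destroy fixed points goes back to Kakutani [Kak43]. Our passage from uniform invertibility to existence is the classical method of continuity.

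Section 2 contains the results with a margin. Section 3 contains the thresholds and the counterexamples. Section 4 concludes.

We use the following notation. All spaces are real. $\Omega$ is a probability space, $|E|$ is the measure of $E\subset\Omega$, and $L^q_m:=L^q(\Omega;\mathbb R^m)$, where $\mathbb R^m$ carries the Euclidean norm. Throughout,
$$1\le q<p<\infty,\qquad \frac1r:=\frac1q-\frac1p .$$
We write $\|T\|_{q\to p}$ for operator norms and $\partial^{\rm Cl}$ for Clarke's generalized gradient. We often use that $I-A_1A_2$ is injective, respectively invertible, iff $I-A_2A_1$ is, and that in the invertible case
$$(I-A_1A_2)^{-1}=I+A_1(I-A_2A_1)^{-1}A_2. \tag{1}$$

## 2 Existence through injectivity

**Standing assumption.** *$X$ is a normed space, $Y,Z$ are Banach spaces, and $\bar w=(\bar x,\bar y)\in W:=X\times Y$ is a zero of*
$$F(w):=H(w)+R\,\psi(G(w)).$$
*We suppose that*

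- *$H:W\to Z$ and $G:W\to L^q_m$ are continuously Fréchet differentiable near $\bar w$;*
- *$G'(\bar w)\in\mathcal L(W,L^p_m)$ and $R\in\mathcal L(L^q,Z)$;*
- *$\psi:\mathbb R^m\to\mathbb R$ acts pointwise, is Lipschitz with constant $L_\psi>0$, and is semismooth (in particular, directionally differentiable).*

### 2.1 Ulbrich's generalized derivative

**Definition 1.** Let $D(w)$ be the set of $d\in L^\infty_m$ with $d(s)\in\partial^{\rm Cl}\psi(G(w)(s))$ almost everywhere. Set
$$\partial F(w):=\{H'(w)+R\,d^TG'(w):d\in D(w)\},$$
and define $\partial_yF(w)$ in the same way from $H_y$ and $G_y$. We abbreviate
$$\bar u:=G(\bar w),\qquad D:=D(\bar w),\qquad M(d):=H_y(\bar w)+R\,d^TG_y(\bar w),$$
and put $D_\varepsilon:=\{d+h:\ d\in D,\ \|h\|_\infty\le\varepsilon\}$.

The set $D$ is convex and $\partial_yF(\bar w)=M(D)$. As in [Kru16, Definition 2], a map $g$ is *$\partial g$-semismooth at $\bar x$* if it is continuous near $\bar x$ and
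$$\sup_{M\in\partial g(\bar x+h)}\|g(\bar x+h)-g(\bar x)-Mh\|=o(\|h\|).$$
It is *calm at $\bar x$* if $\|g(x)-g(\bar x)\|\le C\|x-\bar x\|$ near $\bar x$.

The next lemma collects known consequences of smoothing, cf. [Kru16, Lemma 4] and [Ulb11, Chapter 3]. Its first assertion is mild upper semicontinuity.

**Lemma 1.** *(a) For every $\delta>0$ there is a neighborhood $N$ of $\bar w$ with two properties. Each element of $\partial_yF(w)$, $w\in N$, has distance less than $\delta$ from $M(D)$. For $(x,y_1),(x,y_2)\in N$ there is $d\in D$ with*
$$\|F(x,y_2)-F(x,y_1)-M(d)(y_2-y_1)\|\le\delta\|y_2-y_1\|. \tag{2}$$

*(b) $F$ is $\partial F$-semismooth at $\bar w$, and*
$$\|\psi(G(\bar w+h))-\psi(\bar u)-\psi'(\bar u;G'(\bar w)h)\|_q=o(\|h\|).$$

*Proof.* (a) Let $w_k,w_k'\to\bar w$. Let $d_k$ be measurable, with $d_k(s)$ a Clarke gradient of $\psi$ at a point of the segment from $G(w_k)(s)$ to $G(w_k')(s)$. Let $\bar d_k(s)$ be its projection onto $\partial^{\rm Cl}\psi(\bar u(s))$, so that $\bar d_k\in D$.

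Every subsequence has a subsequence along which both endpoints converge to $\bar u$ almost everywhere. Upper semicontinuity of $\partial^{\rm Cl}\psi$ and dominated convergence therefore give $\|d_k-\bar d_k\|_r\to0$. By Hölder's inequality, $\|M(d_k)-M(\bar d_k)\|\to0$.

Taking $w_k=w_k'$ and using the continuity of $H_y,G_y$ proves the first property. For the second, Lebourg's mean value theorem and measurable selection let us choose $d_k$ with
$$\psi(G(w_k'))-\psi(G(w_k))=d_k^T(G(w_k')-G(w_k)).$$
Now (2) follows from the strict differentiability of $H$ and $G$ at $\bar w$.

(b) Let $h_k\to0$, $v_k:=G(\bar w+h_k)-\bar u$ and $d_k\in D(\bar w+h_k)$. Since $\psi$ is semismooth, $\psi(\bar u+v_k)-\psi(\bar u)$ differs from both $d_k^Tv_k$ and $\psi'(\bar u;v_k)$ by at most $\omega_k|v_k|$, where $0\le\omega_k\le2L_\psi$ and $\omega_k\to0$ in measure. As $v_k=G'(\bar w)h_k+o(\|h_k\|)$ in $L^q_m$, we get
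$$\|\omega_kv_k\|_q\le\|\omega_k\|_r\|G'(\bar w)h_k\|_p+o(\|h_k\|)=o(\|h_k\|).$$
Both assertions follow. □

### 2.2 A dimension-free estimate and its sharpness

The following theorem turns injectivity into an a priori estimate. The proof corrects an approximate kernel element to an exact kernel element for a modified multiplier.

**Theorem 1.** *Let $T\in\mathcal L(L^q,L^p_m)$, $\varepsilon\in(0,1)$ and $d\in L^\infty_m$ with $\|d\|_\infty\le1-\varepsilon$. Suppose that*

- *$I-(1_Ed+h)^TT$ is injective on $L^q$ for every measurable $E$ and every $h$ with $\|h\|_\infty\le\varepsilon$;*
- *$\|T\|_{q\to p}\le\kappa n^{1/r}$ for an integer $n\ge1$ and some $\kappa\in(0,1)$.*

*Then there is a constant $C$, depending only on $\kappa$, $p$ and $q$, such that*
$$\|y\|_q\le C^n\varepsilon^{-(n-1)}\|y-d^TTy\|_q\qquad\text{for all }y\in L^q.$$

*Proof.* Choose $\delta\in(0,1)$ with $\theta:=\kappa(1+5\delta)^{1/r}<1$, and set
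$$C_0:=\frac4{\delta(1-\theta)},\qquad C:=\frac{2C_0}\delta,\qquad \Lambda:=\frac C\varepsilon .$$
Let $\eta:=y-d^TTy$ and $u:=|Ty|$. By homogeneity it suffices to show that $\|\eta\|_q\le1$ implies $\|y\|_q\le C_0\Lambda^{n-1}$.

*Step 1): Choice of a level.* Put
$$t_j:=n^{1/q}\Lambda^j,\qquad a_j:=|\{t_j<u\le t_{j+1}\}|,\qquad b_j:=t_j^{-q}\int_{\{u\le t_j\}}u^q .$$
Then $\sum_ja_j\le1$. Summing under the integral gives $\sum_jb_j\le\sum_{i\ge0}\Lambda^{-qi}\le2$. Hence some $j\in\{0,\dots,n-1\}$ satisfies $a_j+\delta b_j\le(1+2\delta)/n$. Fix this $j$ and define
$$E:=\{u>t_j\},\qquad \zeta:=y-1_Ed^TTy,\qquad \rho:=C_0\Lambda^j .$$
Since $b_j\le3/(\delta n)$, we have
$$\|\zeta\|_q\le1+t_jb_j^{1/q}\le4\Lambda^j/\delta=(1-\theta)\rho. \tag{3}$$

*Step 2): A contraction.* Let $\operatorname{sh}(a,t):=\operatorname{sign}(a)(|a|-t)^+$ for $t\ge0$. On the closed ball of radius $\rho$ in $L^q$ define
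$$\Phi(z):=\operatorname{sh}\big(\zeta+1_Ed^TTz,\ \varepsilon1_E|Ty-Tz|\big).$$
The function $\operatorname{sh}$ is 1-Lipschitz in each argument. Thus, pointwise,
$$|\Phi(z)-\Phi(z')|\le1_E|T(z-z')|.$$
On $E$ we have $\zeta=\eta$, and therefore $|\Phi(z)|\le(|\eta|+|Tz|-\varepsilon u)^+$. So $1_E\Phi(z)$ vanishes outside
$$A(z):=\{t_j<u\le t_{j+1}\}\cup\{|\eta|>\varepsilon t_{j+1}/2\}\cup\{|Tz|>\varepsilon t_{j+1}/2\}.$$
Note that $\varepsilon t_{j+1}=Cn^{1/q}\Lambda^j$. By Chebyshev's inequality, the second set has measure at most $(2/C)^q/n\le\delta/n$. The third has measure at most
$$\Big(\frac{2n^{1/r}\rho}{Cn^{1/q}\Lambda^j}\Big)^p=\frac{\delta^p}n\le\frac\delta n .$$
Consequently $|A(z)\cup A(z')|\le(1+5\delta)/n$, and Hölder's inequality yields
$$\|\Phi(z)-\Phi(z')\|_q\le\Big(\frac{1+5\delta}n\Big)^{1/r}\|T(z-z')\|_p\le\theta\|z-z'\|_q .$$
By (3), $\|\Phi(0)\|_q\le(1-\theta)\rho$. Hence $\Phi$ maps the ball into itself and has a fixed point $z$.

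*Step 3): Use of injectivity.* Let $v:=y-z$. Since $|a-\operatorname{sh}(a,t)|\le t$, we obtain
$$|v-1_Ed^TTv|=|\zeta+1_Ed^TTz-\Phi(z)|\le\varepsilon|Tv|.$$
Thus $v-1_Ed^TTv=h^TTv$ for a measurable $h$ with $|h|\le\varepsilon$; take $h(s)$ parallel to $Tv(s)$. Injectivity gives $v=0$. Therefore $\|y\|_q=\|z\|_q\le\rho\le C_0\Lambda^{n-1}$. □

**Definition 2.** Let $\Omega=(0,1)$ and $m=1$. Consider all $T$ with $\|T\|_{q\to p}\le K$ such that $I-eT$ is injective whenever $\|e\|_\infty\le1$. Let $\Gamma(K,\varepsilon)$ be the supremum of $\|(I-dT)^{-1}\|_{q\to q}$ over these $T$ and all $d$ with $\|d\|_\infty\le1-\varepsilon$.

These inverses exist. Indeed, Theorem 1 bounds $I-\lambda dT$ from below uniformly in $\lambda\in[0,1]$, so the method of continuity applies.

**Corollary 1 (Matching lower bounds).** *Let $0<\varepsilon\le1/2$.*

*(a) If $K>0$ and $K^r$ is not an integer, then $\Gamma(K,\varepsilon)\asymp\varepsilon^{-\lfloor K^r\rfloor}$, with constants depending only on $K,p,q$.*

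*(b) If $K\ge3$, then $\log\Gamma(K,\varepsilon)\asymp K^r\log(1/\varepsilon)$, with constants depending only on $p,q$.*

*Proof.* The upper bounds follow from Theorem 1. Take $n=\lfloor K^r\rfloor+1$ in (a), and $n=\lceil(2K)^r\rceil$, $\kappa=1/2$ in (b).

For the lower bounds let $N$ be an integer with $1\le N<K^r$, and put $\beta:=KN^{-1/r}-1>0$. Divide $(0,1)$ into $N$ equal intervals. Let $P$ be the averaging projection onto the corresponding step functions, and let $V$ be the nilpotent shift on them. For $0<\lambda<1$ set $T:=\lambda(I+\beta V)P$.

Step functions satisfy $\|f\|_p\le N^{1/r}\|f\|_q$, so $\|T\|_{q\to p}\le K$. If $y=eTy$ with $|e|\le1$, then $Py=\lambda(Pe)(I+\beta V)Py$. The matrix on the right is triangular with diagonal entries of modulus at most $\lambda$. Hence $Py=0$ and $y=0$.

Take $d=1-\varepsilon$ and let $\lambda\to1$. On step functions, $I-dT$ tends to $\varepsilon I-(1-\varepsilon)\beta V$. The corner entry of the inverse of this matrix gives
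$$\Gamma(K,\varepsilon)\ge\big((1-\varepsilon)\beta\big)^{N-1}\varepsilon^{-N}.$$
For (a) take $N=\lfloor K^r\rfloor$; if $K<1$, use $T=0$ instead. For (b) take $N=\lfloor(K/3)^r\rfloor\ge\frac12(K/3)^r$, for which $\beta\ge2$. □

*Remark.* 1) The constant in Theorem 1 does not depend on $\Omega$. For finite $\Omega$, the hypothesis of Definition 2 says that Rump's sign-real spectral radius [Rum97] of $T$ is less than one. The theorem then gives a matrix estimate that is independent of the dimension.

2) Smoothing cannot be dropped. Split $(0,1)$ into intervals $\Omega_1,\Omega_2,\dots$, and let $V$ map each $L^q(\Omega_i)$ isometrically onto $L^q(\Omega_{i+1})$. Then $I-eV$ is injective for every bounded $e$, but $I-V$ is not bounded below.

### 2.3 The implicit function theorem

**Theorem 2.** *The following are equivalent.*

*(i) Some element of $\partial_yF(\bar w)$ is invertible, and there is $\varepsilon>0$ such that $M(d)$ is injective for all $d\in D_\varepsilon$.*

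*(ii) All elements of $\partial_yF(\bar w)$ are invertible, with uniformly bounded inverses.*

*If these conditions hold, there are neighborhoods $N_X$ of $\bar x$ and $N_Y$ of $\bar y$ and a unique $g:N_X\to N_Y$ with $F(x,g(x))=0$. The map $g$ is Lipschitz. It is $\partial g$-semismooth at $\bar x$ for*
$$\partial g(x):=\{-B^{-1}A:(A,B)\in\partial F(x,g(x))\},$$
*where $A$ and $B$ are the parts acting on $X$ and $Y$.*

*Proof.* *Step 1): Equivalence.* A Neumann series shows that (ii) implies (i). Assume (i), and let $M_0:=M(d_0)$ be invertible, $d_0\in D$. Put
$$\ell:=2L_\psi+\varepsilon,\qquad T:=-\ell\,G_y(\bar w)M_0^{-1}R\in\mathcal L(L^q,L^p_m).$$
By (1), $M(d_0+\ell e)$ is injective, respectively invertible, iff $I-e^TT$ is.

For $d\in D$ let $e:=(d-d_0)/\ell$. Then $|e|\le1-\varepsilon/\ell$. Moreover, for $|h|\le\varepsilon/\ell$,
$$d_0+\ell(1_Ee+h)=1_Ed+1_{\Omega\setminus E}\,d_0+\ell h\in D_\varepsilon .$$
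By Theorem 1, the operators $I-e^TT$ are bounded below uniformly in $d\in D$. The set of these $e$ is convex and contains $0$, so all these operators are invertible by the method of continuity. Formula (1) gives (ii).

*Step 2): Existence.* Choose $c>0$ with $\|M(d)y\|\ge2c\|y\|$ for all $d\in D$ and $y\in Y$. Choose $N_X$ and an open ball $N_Y=B_\rho(\bar y)$ such that, on $N_X\times\overline{N_Y}$, the map $F$ is Lipschitz and Lemma 1(a) holds with $\delta=c$. Fix $x\in N_X$ and set
$$F_\lambda(y):=(1-\lambda)M_0(y-\bar y)+\lambda F(x,y),\qquad 0\le\lambda\le1 .$$
By (2) and the convexity of $D$,
$$\|F_\lambda(y_2)-F_\lambda(y_1)\|\ge c\|y_2-y_1\|\qquad\text{on }\overline{N_Y}. \tag{4}$$
Let $L$ be a Lipschitz constant of $F_1-F_0$. If $|\mu-\lambda|L<c$, then $F_\mu\circ F_\lambda^{-1}$ is the identity plus a contraction. Such a map sends open sets to open sets. Starting from the open set $F_0(N_Y)$, we find in finitely many steps that $F_1(N_Y)$ is open.

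By (4), $F_1(\overline{N_Y})$ is closed and $F_1(\partial N_Y)$ misses the ball $B_{c\rho}(F(x,\bar y))$. This ball is connected and meets $F_1(N_Y)$, so it lies in $F_1(N_Y)$. After shrinking $N_X$ it contains $0$. Thus $g$ exists. Uniqueness and Lipschitz continuity follow from (4) and the Lipschitz continuity of $F$.

*Step 3): Semismoothness.* By [Kru16, Corollary 1], a Lipschitz implicit function is $\partial g$-semismooth at $\bar x$ if $F$ is $\partial F$-semismooth at $\bar w$ and the elements of $\partial_yF(w)$ are uniformly invertible for $w$ near $\bar w$. Both properties follow from Lemma 1 and (ii). □

In the compact case, which includes $\dim Y<\infty$, no margin is needed.

**Corollary 2.** *Let $G_y(\bar w):Y\to L^q_m$ be compact, and let every element of $\partial_yF(\bar w)$ be invertible. Then the conclusions of Theorem 2 hold.*

*Proof.* Define $T$ as in Step 1), with $\varepsilon=1$. It is compact into $L^q_m$. If (ii) fails, there are $e_k\in(D-d_0)/\ell$ and $\|y_k\|_q=1$ with $y_k-e_k^TTy_k\to0$.

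The set $D$ is bounded, closed and convex in $L^2_m$. Passing to a subsequence, we may assume $Ty_k\to f$ in $L^q_m$ and $e_k\rightharpoonup e\in(D-d_0)/\ell$ in $L^2_m$. As $(e_k)$ is bounded in $L^\infty_m$, it follows that $y_k\rightharpoonup y:=e^Tf$ in $L^q$, so $Ty=f$. Injectivity of $I-e^TT$ gives $y=0$ and $f=0$. But then $\|y_k\|_q\to0$, a contradiction. □

## 3 Existence and non-existence without a margin

**Standing assumption.** *In Section 3 we additionally suppose that $q=2$, $m=1$, $Y=Z=L^2$, $L_\psi=1$ and*
$$F(x,y)=y-\psi(G(x,y)).$$
*We write $T:=G_y(\bar w)$, so that $\partial_yF(\bar w)=\{I-dT:d\in D\}$.*

### 3.1 Smoothing better than Gaussian

**Definition 3.** Let $\gamma_k:=\big((2k)!/(2^kk!)\big)^{1/(2k)}$ be the $L^{2k}$ norm of a standard Gaussian. We set
$$\sigma(T):=\inf_{k\ge1}\frac{\|T\|_{2\to2k}}{\gamma_k}.$$

Since $\gamma_k\asymp\sqrt k$, we have $\sigma(T)=0$ whenever $\|T\|_{2\to2k}=o(\sqrt k)$.

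**Lemma 2.** *For every $\kappa>\sigma(T)$ there is a finite-rank operator $T_0$ with $\|T-T_0\|_{2\to2}\le\kappa$.*

*Proof.* Otherwise we can inductively choose an orthonormal sequence $(e_n)$ such that $f_n:=Te_n$ satisfies $\|f_n\|_2>\kappa$. Fix $k$ with $\|T\|_{2\to2k}<\kappa\gamma_k$. Necessarily $k\ge2$. Passing to a subsequence, we may assume that $\int f_n^{2k}$ converges and that $f_n^j\rightharpoonup V_j$ in $L^{2k/j}$ for $1\le j<2k$. Then $V_1=0$, $V_2\ge0$ and $\int V_2\ge\kappa^2$.

For $n_1<\dots<n_N$ we have
$$\int(f_{n_1}+\dots+f_{n_N})^{2k}\le\|T\|_{2\to2k}^{2k}\,N^k .$$
Expand the left side, and let $n_N,\dots,n_1$ tend to infinity in this order. By Hölder's inequality, the integral of a monomial $\prod_if_{n_i}^{\alpha_i}$ involving at least two indices tends to $\int\prod_iV_{\alpha_i}$, where $V_0:=1$.

Terms with an exponent $1$ vanish in the limit. Terms with $k$ exponents equal to $2$ contribute $\binom Nk(2k)!\,2^{-k}\int V_2^k$. The remaining terms involve fewer than $k$ indices and contribute $O(N^{k-1})$. Divide by $N^k$ and let $N\to\infty$. Jensen's inequality gives $(\kappa\gamma_k)^{2k}\le\|T\|_{2\to2k}^{2k}$, a contradiction. □

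**Theorem 3.** *Let every element of $\partial_yF(\bar w)$ be invertible.*

*(a) If $\sigma(T)=0$, then the conclusions of Theorem 2 hold.*

*(b) If $\sigma(T)<1$, then there is a map $g$ on a neighborhood of $\bar x$ with $g(\bar x)=\bar y$ and $F(x,g(x))=0$ that is calm at $\bar x$.*

*Proof.* Part (a) follows from Lemma 2 and Corollary 2.

For (b), choose a finite-rank $T_0$ and $\kappa$ with $\|T-T_0\|_{2\to2}<\kappa<1$. Fix $d_0\in D$ and define
$$\Phi_x(h):=\psi(G(x,\bar y+h))-\bar y,\qquad \Psi_\lambda(h):=(1-\lambda)\psi'(\bar u;Th)+\lambda d_0Th .$$
Each $\Psi_\lambda$, $0\le\lambda\le1$, satisfies
$$\|\Psi_\lambda(h)-\Psi_\lambda(h')\|_2\le\|T_0(h-h')\|_2+\kappa\|h-h'\|_2. \tag{5}$$
So does $\Phi_x$ for $x$ near $\bar x$ and small $h,h'$. These maps are therefore $\kappa$-set contractions.

One-sided derivatives of $\psi$ belong to $\partial^{\rm Cl}\psi$. Hence $\Psi_\lambda(h)=dTh$ for some $d\in D$ depending on $\lambda$ and $h$. In particular, $\Psi_\lambda$ has no nonzero fixed point.

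Moreover, $\|h-\Psi_0(h)\|_2\ge c\|h\|_2$ for some $c>0$. Otherwise, by positive homogeneity, there are unit vectors with $h_k-\Psi_0(h_k)\to0$. By (5), any subsequence along which $T_0h_k$ converges is Cauchy. Its limit would be a nonzero fixed point.

By Lemma 1(b) there is $L>0$ such that, for $x$ near $\bar x$ and small $h$,
$$\|\Phi_x(h)-\Psi_0(h)\|_2\le L\|x-\bar x\|+\tfrac c2\|h\|_2 .$$
Let $x\ne\bar x$ be close to $\bar x$ and put $\rho:=4L\|x-\bar x\|/c$. The linear homotopies from $\Phi_x$ to $\Psi_0$ and from $\Psi_0$ to $\Psi_1$ have no fixed point with $\|h\|_2=\rho$.

We use the degree for the identity minus a $\kappa$-set contraction, $\kappa<1$ [Dei85, §9]. It is invariant under such homotopies, it is odd for odd maps on a ball around $0$, and a nonzero value implies a fixed point. Since $\Psi_1$ is linear, $\Phi_x$ has a fixed point $h$ with $\|h\|_2<\rho$. Set $g(x):=\bar y+h$. □

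### 3.2 Failure of existence

In the rest of this section $\Omega=(0,1)$ and $\psi=|\cdot|$. We fix independent random variables on $\Omega$:

- $\tau$, uniformly distributed on $(0,1)$;
- symmetric signs $\chi_n\in\{\pm1\}$, $n\ge1$;
- standard Gaussians $\xi_{nj}$, $n\ge1$, $j\ge0$.

Let $\theta_n:=n/(n+1)$, and let $\pi_t$ be the projection of $\mathbb R$ onto $[-t,t]$. For $t>0$ and $z\in\mathbb R$,
$$|t\chi_n+z|=\max\{t,|z|\}+\chi_n\pi_t(z). \tag{6}$$

**Theorem 4.** *Consider either of the following settings:*

*(a) $c>1$, $X=L^\infty$ and $F(x,y)=y-|x+Ty|$;*

*(b) $c=1$, $X=\mathbb R\times L^4$ and $F((\lambda,x),y)=y-|x+(1+\lambda)Ty|$.*

*There are an operator $T$ with $\|T\|_{2\to2k}\le c\gamma_k$ for all $k$, and a zero $\bar w$ of $F$, such that every element of $\partial_yF(\bar w)$ is invertible. Nevertheless, there are parameters arbitrarily close to the reference parameter for which the equation has no solution in $L^2$.*

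*Proof.* We treat (a) first. Let $(e_{nj})$ be the standard basis of $\ell^2$, indexed by $n\ge1$, $j\ge0$. Define
$$Ja:=\sum_{n,j}a_{nj}\xi_{nj},\qquad (Qy)_{nj}:=\int y\,\chi_n\xi_{nj},\qquad Ue_{nj}:=\theta_ne_{n,j+1}.$$
Then $\|Ja\|_{2k}=\gamma_k\|a\|$, the adjoint $Q^*$ is an isometry, and $\|U\|=1$. Fix $\tau_1\in(1/c,1)$ and set
$$T:=c\,1_{\{\tau<\tau_1\}}JUQ,\qquad \bar x:=\bar y:=(\tau-1/c)^+ .$$
The norm bounds hold. Since $Q\bar y=0$, we have $F(\bar w)=0$. The set $D$ consists of all $d$ with $|d|\le1$ and $d=1$ on $\{\tau>1/c\}$.

*Step 1): Invertibility.* Fix $d\in D$. As $\chi_n$ has mean zero, $Q\,1_{\{1/c<\tau<\tau_1\}}J=0$. By (1) it therefore suffices to prove $\|UB\|<1$, where
$$B:=c\,Q\,d\,1_{\{\tau\le1/c\}}J .$$
By the independence of $\tau$,
$$|(Ba,a')|\le c\int_{\{\tau\le1/c\}}|Ja|\,|Q^*a'|\le\|a\|\,\|a'\|,$$
so $\|B\|\le1$.

Replacing $d$ by its conditional expectation given all our random variables does not change $B$, and we do so. Let $d_N$ be its conditional expectation given $\tau$, all $\xi_{nj}$, and $\chi_1,\dots,\chi_N$. Then $d_N\to d$ in $L^4$. Let $P_N$ be the projection of $\ell^2$ onto the coordinates with $n>N$. By independence, $P_NQ\,d_N1_{\{\tau\le1/c\}}J=0$. Hence
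$$\|P_NB\|\le c\gamma_2\|d-d_N\|_4\le\tfrac12$$
for large $N$. For such $N$ and $\|a\|=1$,
$$\|UBa\|^2\le\theta_N^2\|Ba\|^2+(1-\theta_N^2)\|P_NBa\|^2\le\theta_N^2+\tfrac14(1-\theta_N^2)<1 .$$

*Step 2): Non-existence.* Let $0<t<\tau_1-1/c$. Choose $n$ with $(1+ct)\theta_n>1$, and let $0<\beta\le t/2$. Define
$$x:=\begin{cases}t\chi_n&\text{on }\{\tau\le1/c+t\},\\ \bar x&\text{on }\{1/c+t<\tau<\tau_1\},\\ \bar x+\beta\chi_n(\operatorname{sign}\xi_{n0}-\operatorname{sign}\xi_{n1})&\text{on }\{\tau\ge\tau_1\}.\end{cases}$$
Then $\|x-\bar x\|_\infty\le2t$. Suppose that $y=|x+Ty|$, and put
$$a:=Qy,\qquad v:=cUa,\qquad \nu:=|\{|Jv|<t\}| .$$
We compute the contributions of the three sets to $Qy$.

On the first set, $y=|t\chi_n+Jv|$. Gaussian integration by parts gives $\int\xi_{nj}\pi_t(Jv)=\nu v_{nj}$. By (6), this set contributes $(1/c+t)\nu v_{nj}$ to $a_{nj}$, and nothing to $a_{n'j}$ for $n'\ne n$.

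On the second set, $y$ is a function of $\tau$ and the Gaussians, so it contributes nothing.

On the third set, $y=x$. Its contribution is $\beta'(e_{n0}-e_{n1})$, where $\beta':=\beta(1-\tau_1)\sqrt{2/\pi}$.

Thus only the $n$-th row of $a$ is nonzero. With $\mu:=(1+ct)\theta_n\nu$ it satisfies
$$a_{n0}=\beta',\qquad a_{n1}=\mu a_{n0}-\beta',\qquad a_{n,j+1}=\mu a_{nj}\quad(j\ge1). \tag{7}$$
So $a_{nj}=\beta'(\mu-1)\mu^{j-1}$ for $j\ge1$. Since $a\in\ell^2$, we must have $\mu\le1$. This in turn gives $\|a\|\le\sum_j|a_{nj}|\le2\beta$. By Chebyshev's inequality,
$$\nu\ge1-4c^2\beta^2/t^2 .$$
If $\beta$ was chosen small enough, this forces $\mu>1$, a contradiction. As $t$ is arbitrarily small, (a) is proved.

*Step 3): Setting (b).* Take $T:=JUQ$ and $\bar w:=0$. Step 1) applies with $c=\tau_1=1$. Given $t>0$, choose $n$ with $(1+t)\theta_n>1$, and put
$$\lambda:=t,\qquad x:=t\chi_n+\beta(\xi_{n0}-\xi_{n1}).$$
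A solution satisfies $y=|t\chi_n+Jv|$ with $v:=\beta(e_{n0}-e_{n1})+(1+t)UQy$. By the computation in Step 2), $v$ is supported in row $n$ and obeys (7) with $\beta'=\beta$ and $\mu=(1+t)\theta_n\nu$. For small $\beta>0$ we reach the same contradiction. □

*Remark.* 1) By Lemma 1, these maps are semismooth at $\bar w$ and $\partial_yF$ is mildly upper semicontinuous there. They satisfy all hypotheses of [Kru16, Corollary 2], with $L^2$ in place of $\mathbb R^n$ and Ulbrich's derivative in place of Clarke's.

2) The data of (a) also give a linear complementarity problem with the same behavior, namely $y=2(x+Ty)^+$ at $(\bar x,2\bar x)$. Indeed, $2z^+=z+|z|$ and $Q1_{\{\tau<\tau_1\}}J=0$. So Step 1) leads to the same operators $B$, and Step 2) leads to (7) with $2\beta'$ in place of $\beta'$.

### 3.3 Failure of continuity

Theorem 4 shows that the constant $1$ in Theorem 3(b) is optimal. We now show that the condition $\sigma(T)=0$ in Theorem 3(a) cannot be replaced by any smallness condition.

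**Theorem 5.** *Let $0<\kappa<1$, $X=L^\infty$ and $F(x,y)=y-|x+Ty|$. There are an operator $T$, bounded from $L^2$ to every $L^{2k}$ and with $\sigma(T)\le\kappa$, and a zero $\bar w$ of $F$ such that every element of $\partial_yF(\bar w)$ is invertible. Nevertheless, no map $g$ with $F(x,g(x))=0$ is continuous on a neighborhood of $\bar x$.*

*Proof.* Let $\Omega_1:=\{\tau\le1/4\}$ and $\Omega_2:=\{\tau>1/4\}$. Define
$$\alpha(y):=\frac{16}\kappa\int_{\Omega_1}y,\qquad a_n(y):=\int_{\Omega_2}y\chi_n,\qquad Ty:=\alpha(y)1_{\Omega_2}+\kappa1_{\Omega_1}\sum_n\theta_na_n(y)\chi_n .$$
Even moments of sums of independent signs are bounded by those of the corresponding Gaussian sums. Hence $\|T\|_{2\to2k}\le8/\kappa+\kappa\gamma_k$, and $\sigma(T)\le\kappa$. Put $\bar x:=\bar y:=(\tau-1/2)^+$. Then $T\bar y=0$ and $F(\bar w)=0$.

*Step 1): Invertibility.* Let $d\in D$, so that $|d|\le1$ and $d=1$ on $\{\tau>1/2\}$. Put
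$$u_n:=\int_{\{1/4<\tau\le1/2\}}d\chi_n,\qquad v_n:=\int_{\Omega_1}d\chi_n .$$
Bessel's inequality gives $\|u\|,\|v\|\le1/4$ in $\ell^2$. By (1), $I-dT$ is invertible iff
$$(\alpha,a)\mapsto\Big(\alpha-16\sum_n\theta_nv_na_n,\ a-\alpha u\Big)$$
is invertible on $\mathbb R\times\ell^2$. This holds iff $16\sum_n\theta_nu_nv_n\ne1$. Since $\theta_n<1$ for all $n$, this number has modulus less than one.

*Step 2): Discontinuity.* Let $0<t<1/4$ and choose $n$ with $\mu:=(1+4t)\theta_n>1$. Note that $\mu<2$. For $|\beta|\le t$ define
$$x_\beta:=\begin{cases}t\chi_n&\text{on }\Omega_1,\\ t\chi_n+\beta-4t/\kappa&\text{on }\{1/4<\tau\le1/2+t\},\\ \bar x&\text{elsewhere}.\end{cases}$$
Then $\|x_\beta-\bar x\|_\infty\le7t/\kappa$. Suppose that $y=|x_\beta+Ty|$ and put $z:=\alpha(y)+\beta-4t/\kappa$.

On the second set $y=|t\chi_n+z|$, and on the third $y$ is a function of $\tau$. By (6), $a_n(y)=(1/4+t)\pi_t(z)$ and $a_{n'}(y)=0$ for $n'\ne n$. Thus $y=t+\kappa\theta_na_n(y)$ on $\Omega_1$. This gives $\alpha(y)=4t/\kappa+\mu\pi_t(z)$, that is,
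$$z-\mu\pi_t(z)=\beta. \tag{8}$$

If $g$ were a continuous implicit function near $\bar x$, then for small $t$ we would obtain a continuous solution $z(\beta)$ of (8) on $[-t,t]$. Since $1<\mu<2$, equation (8) forces $z(\pm t)=\pm(1+\mu)t$. By the intermediate value theorem, $z$ takes both values $0$ and $\mu t$. By (8), each of them can be taken only at $\beta=0$. This is impossible. □

*Remark.* In this example a calm implicit function exists by Theorem 3(b). None is semismooth in the sense of [Kru16, Definition 2], since that notion includes continuity near $\bar x$.

## 4 Conclusion

For smoothing superposition operators, Clarke's condition yields a Lipschitz, semismooth implicit function if it holds with a margin or if the inner derivative is compact. Otherwise it can fail. For the $L^2$ equations of Section 3, the conditions $\sigma(T)=0$ for continuity and $\sigma(T)<1$ for existence are optimal in terms of $\sigma$.

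Two questions are not settled here. If $K^r$ is a positive integer, our bounds only place the growth exponent of $\Gamma(K,\cdot)$ between $K^r-1$ and $K^r$. We also do not know whether $y=|x+Ty|$, with $T\in\mathcal L(L^2,L^p)$ and $p>2$, is solvable for every $x$ when $I-dT$ is invertible for all $|d|\le1$. Theorem 4(a) has invertibility only for $d\in D$, and Theorem 4(b) perturbs the operator.
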